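# THE TRUE DUALITY GAP OF FULL-SPLITTING PRIMAL-DUAL ALGORITHMS UNDER SLATER'S CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** For the convex problem $\min_x g(x)+f(Kx)$, Chang and Yang obtained rates for the true duality gap of the golden ratio primal-dual algorithm when $f$ and $g^*$ are Lipschitz continuous. We replace this hypothesis by the primal and dual Slater conditions, with unknown Slater points. Our algorithm sweeps the ratio of the primal and dual stepsizes along a fixed schedule. It reaches true gap $\varepsilon$ with $\widetilde{\mathcal O}(1+\kappa)$ proximal steps and matrix-vector products, where $\kappa$ measures the sensitivity of the saddle points at scales above $\varepsilon$. Without being told which case holds, it needs $\widetilde{\mathcal O}(1/\varepsilon)$ steps in general, $\widetilde{\mathcal O}(1/\sqrt\varepsilon)$ steps if $g$ or $f^*$ is strongly convex, and polylogarithmically many under a Lipschitz error bound at a unique saddle point. The bound is optimal up to logarithms in high dimension when the finest scale is the worst conditioned. The algorithm is deterministic if interior points of $\mathrm{dom}(f)$ and $\mathrm{dom}(g^*)$ are supplied. Otherwise a randomized initialization preserves the three rates. Randomization is then essential: with proximal oracles alone, deterministic algorithms need a number of steps linear in the dimension to make the gap finite, even when the Slater constants are fixed.

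**Key words:** *bilinear saddle point problem, primal-dual algorithm, duality gap, stepsize ratio, randomization, oracle complexity*

**Mathematics Subject Classification:** *49M29, 65K10, 68Q25, 90C25*

## 1 Introduction

We study the saddle point problem

$$\min_{x\in\mathbb R^q}\max_{y\in\mathbb R^p}\ g(x)+\langle Kx,y\rangle-f^*(y),\tag{1.1}$$

where $f$ and $g$ are closed proper convex functions, $f^*$ is the conjugate of $f$, and $K\in\mathbb R^{p\times q}$. Its primal and dual objectives are

$$\mathcal P(x):=g(x)+f(Kx),\qquad \mathcal D(y):=-f^*(y)-g^*(-K^\top y).$$

The *true duality gap* $\mathcal P(x)-\mathcal D(y)$ is the sum of the primal and dual objective errors. It is finite only when all primal and dual constraints hold exactly. We ask how fast it can be reduced by a full-splitting algorithm, in the following sense.

**Assumption 1.1.** A bound $L>0$ on $\|K\|$ is known. The data are accessed only through *calls*. A call is a product with $K$ or $K^\top$, or an evaluation of $\mathrm{Prox}_{\tau f}$ or $\mathrm{Prox}_{\tau g}$ for some $\tau>0$.

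By Moreau's decomposition, a proximal step for $f^*$ or $g^*$ also costs one call. Function values are not available.

### 1.1 Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm, $\mathbb B(c,r)$ is a closed ball, $\iota_C$ is the indicator function of $C$, and $\mathrm{Prox}_F(v):=\arg\min_u\{F(u)+\frac12\|u-v\|^2\}$. We write $z=(x,y)$ and $d:=p+q$. Constants in $\mathcal O(\cdot)$ are absolute. The notation $\widetilde{\mathcal O}(\cdot)$ hides a fixed power of the logarithms of the dimension, the accuracy, the failure probability and the problem constants. When only the dependence on $\varepsilon$ is displayed, the problem constants are regarded as fixed.

### 1.2 Related algorithms

The algorithm of Chambolle and Pock [6] and the golden ratio primal-dual algorithm (GRPDA) of Chang and Yang [7] were first analyzed through restricted gap functions. Such functions may vanish at points that are not solutions. For this reason, Chang and Yang [8] proved $\mathcal O(1/N)$ and accelerated $\mathcal O(1/N^2)$ rates for the objective error and the constraint violation after $N$ iterations. They deduced the same rates for the true gap when $f$ and $g^*$ are Lipschitz continuous. Bounds on the true gap under such Lipschitz or bounded domain hypotheses also appear in [14, 20].

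Restart schemes exploit error bounds. We refer to [18] for minimization with unknown growth, and to [2, 11, 23] for primal-dual methods. The work of Xiong and Freund [23], which bounds the complexity of conic optimization by the geometry of level sets, is closest in spirit to our condition number. These primal-dual results allow a small infeasibility. The ratio of the two stepsizes matters greatly in practice and is often adjusted heuristically [1].

Exact feasibility can be restored by averaging with a known Slater point. Samakhoana and Grimmer [19] showed, for methods based on gauges, that a separate interior point of each constraint set can replace a common one. We borrow that idea. Finitely convergent projection methods for feasibility problems are studied in [12].

### 1.3 Motivation and contributions

The Lipschitz hypotheses exclude constraints on $Kx$, barriers and Poisson likelihoods. They also exclude $g=\|\cdot\|_1$, whose conjugate is not finite everywhere. Our aim is to bound the true gap for such problems, in a single analysis that covers the different convergence regimes. Under the primal and dual Slater conditions, we prove the following.

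- Given interior points of $\mathrm{dom}(f)$ and $\mathrm{dom}(g^*)$, a deterministic algorithm reaches true gap $\varepsilon$ in $\widetilde{\mathcal O}(1+\kappa)$ calls, with $\kappa$ as in Definition 2.2 (Theorem 3.5). These points are unrelated to $K$. The other inputs are $L$, a budget, and a bound on the logarithms of the problem scales.
- Such points can be computed by a randomized algorithm. The resulting method needs $\widetilde{\mathcal O}(1/\varepsilon)$ calls in general, $\widetilde{\mathcal O}(1/\sqrt\varepsilon)$ if $g$ or $f^*$ is strongly convex, and $\widetilde{\mathcal O}(1)$ under a Lipschitz error bound at a unique saddle point (Corollary 4.6).
- In high dimension, the linear dependence on $\kappa$ is optimal, even for randomized algorithms, whenever $\kappa$ is attained at the finest scale (Theorem 5.1).
- Under Assumption 1.1 and without supplied interior points, deterministic algorithms need $q-1$ calls to obtain a finite gap on a class with fixed Slater constants (Theorem 5.2). Randomization therefore gives an exponential improvement in the dependence on the dimension.

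### 1.4 Organization

Section 2 introduces the condition number. Section 3 presents the sweeping algorithm and its analysis, and Section 4 treats the randomized initialization. Lower bounds are proved in Section 5, and Section 6 concludes.

## 2 Preliminaries

Define

$$\Psi(z):=g(x)+f^*(y),\qquad Sz:=(K^\top y,-Kx),\qquad T:=\partial\Psi+S.$$

Then $S$ is skew-symmetric and $\Psi^*(a,w)=g^*(a)+f(w)$. The operator $T$ is maximal monotone, and its zeros are the saddle points of (1.1). The following assumption is in force throughout.

**Assumption 2.1.** There are $z^\circ\in\mathbb R^d$ and $r,\Delta>0$ such that $\Psi(z^\circ)+\Psi^*(e-Sz^\circ)\le\Delta$ whenever $\|e\|\le r$.

Equivalently, some $x^\circ\in\mathrm{dom}(g)$ and $y^\circ\in\mathrm{dom}(f^*)$ satisfy $Kx^\circ\in\mathrm{int}\,\mathrm{dom}(f)$ and $-K^\top y^\circ\in\mathrm{int}\,\mathrm{dom}(g^*)$. A saddle point then exists by Fenchel duality [16, Section 31]. We fix one, $\bar z=(\bar x,\bar y)$, and set

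$$R:=\|z^\circ\|+2\Delta/r,\qquad h(b):=\Psi^*(b)+\Psi(\bar z)-\langle\bar z,b\rangle\ge0.$$

**Definition 2.2.** A pair $X,Y>0$ is *$t$-admissible* for $(T,\bar z)$ if

$$(u,v)\in T(x,y),\ \ \|u\|\le t/X,\ \ \|v\|\le t/Y\quad\Longrightarrow\quad\|x-\bar x\|\le X,\ \ \|y-\bar y\|\le Y.$$

A *profile* on $[\varepsilon,t_0]$ is a pair of nondecreasing functions $X(t),Y(t)$ that is $t$-admissible for every $t$ in this interval and satisfies $\|\bar x\|\le X(t_0)$ and $\|\bar y\|\le Y(t_0)$. Its *condition number* is

$$\kappa:=\sup_{\varepsilon\le t\le t_0}\frac{L\,X(t)\,Y(t)}{t}.$$

The profile has *size* $\Lambda$ if $L,\varepsilon,t_0$ and all values of $X$ and $Y$ lie in $[2^{-\Lambda},2^\Lambda]$.

**Definition 2.3.** A point $c\in\mathbb R^d$ is an *anchor of size* $\Lambda$ if $\|c\|\le2^\Lambda$ and $h\le2^\Lambda$ on $\mathbb B(c,2^{-\Lambda})$.

Every interior point of $\mathrm{dom}(g^*)\times\mathrm{dom}(f)$ is an anchor of some size. For the least absolute deviation and LASSO problems in [8], the origin is an anchor.

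**Lemma 2.4.** *If $b\in T(z)$ and $\|b\|\le r/2$, then $\|z\|\le R$. Moreover, $h\le\Delta+rR$ on $\mathbb B(-Sz^\circ,r)$.*

*Proof.* Let $G(z):=\Psi(z)-\Psi(z^\circ)+\langle Sz^\circ,z\rangle$. Fenchel's inequality and Assumption 2.1 give $G(z)\ge r\|z\|-\Delta$. Since $b-Sz\in\partial\Psi(z)$, we also have $G(z)\le\langle b,z-z^\circ\rangle$. The first claim follows. In particular, $\|\bar z\|\le R$ and $G(\bar z)\le0$. Hence $h(e-Sz^\circ)\le\Delta+G(\bar z)-\langle\bar z,e\rangle\le\Delta+rR$ for $\|e\|\le r$. □

**Proposition 2.5.** *Let $0<\varepsilon\le\Delta$ and $\kappa_0:=4LR^2/\Delta$. There are profiles on $[\varepsilon,\Delta]$ with the following condition numbers.*

(i) *In general, $\kappa=4LR^2/\varepsilon$.*

(ii) *If $g$ or $f^*$ is $\gamma$-strongly convex, $\kappa=\max\{\kappa_0,\,2LR\sqrt{2/(\gamma\varepsilon)}\}$.*

(iii) *If $\alpha\in(0,1]$ and $\|z-\bar z\|\le C\|b\|^\alpha$ whenever $b\in T(z)$ and $\|b\|\le r/2$, then*

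$$\kappa=\max\big\{\kappa_0,\ L(2C)^{2/(1+\alpha)}\varepsilon^{-(1-\alpha)/(1+\alpha)}\big\}.$$

*Proof.* Each choice below has $X(t),Y(t)\ge2Rt/\Delta$. The vector $b=(u,v)$ in Definition 2.2 therefore has norm at most $r/2$, and Lemma 2.4 gives $\|z-\bar z\|\le2R$. For (i), take $X=Y=2R$.

For (ii), assume by symmetry that $g$ is strongly convex. Take $Y=2R$ and $X=\max\{2Rt/\Delta,\sqrt{2t/\gamma}\}$. With $s:=\|x-\bar x\|/X$, we have

$$2ts^2\le\gamma\|x-\bar x\|^2\le\langle b,z-\bar z\rangle\le ts+t,$$

so $s\le1$.

For (iii), take $X=Y=\max\{2Rt/\Delta,(2Ct^\alpha)^{1/(1+\alpha)}\}$. Then $C\|b\|^\alpha\le2C(t/X)^\alpha\le X$. □

Case (iii) holds with $\alpha=1$ if both $g$ and $f^*$ are strongly convex. It also holds with $\alpha=1$ if $f$ and $g$ are piecewise linear-quadratic and the saddle point is unique. This follows from Lemma 2.4 and the local upper Lipschitz continuity of polyhedral multifunctions [15].

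For given $t,X,Y$, write $|(x,y)|:=\|x\|/X+\|y\|/Y$ and $|(u,v)|_*:=(X\|u\|+Y\|v\|)/t$.

**Lemma 2.6.** *Let $T$ be any maximal monotone operator with zero $\bar z$, and let $(X,Y)$ be $t$-admissible. Then*

$$|z-\bar z|\le\langle b,z-\bar z\rangle/t+|b|_*+2\qquad\text{whenever }b\in T(z).\tag{2.1}$$

*Proof.* Let $U:=\{(u,v):\|u\|<t/X,\ \|v\|<t/Y\}$. By the Rockafellar–Veselý theorem [3, Chapter 21], a maximal monotone operator is not locally bounded at any boundary point of its domain. Since $T^{-1}$ is bounded on $U$, this set contains no boundary point of the range of $T$. It is connected and contains $0$, so it lies in that range.

For $b'\in U$, choose $z'\in T^{-1}(b')$. Monotonicity and admissibility give

$$\langle b',z-\bar z\rangle\le\langle b,z-\bar z\rangle+\langle b'-b,z'-\bar z\rangle\le\langle b,z-\bar z\rangle+t|b|_*+2t.$$

Take the supremum over $b'\in U$. □

## 3 A sweeping primal-dual algorithm and its analysis

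### 3.1 The sweeping algorithm

Given a budget $N\ge1$, an integer $\Lambda\ge10$ and an anchor $c$, set

$$m:=20\Lambda,\qquad\theta:=2^{-10\Lambda},\qquad\ell:=2000\sqrt m\,N/L,\qquad T_\theta(z):=T(z)+\theta(Sz+c).\tag{3.1}$$

For an integer $k$, let $J_k(z)$ be the unique solution $z'$ of

$$\big(2^k(x-x')/\ell,\ 2^{-k}(y-y')/\ell\big)\in T_\theta(z').\tag{3.2}$$

This is a proximal point step [17] with stepsizes $2^{-k}\ell$ and $2^k\ell$. We call $J_m\circ\cdots\circ J_{-m}$ a *sweep*.

To approximate $J_k(z)$, pass to the variables $(2^{k/2}x,2^{-k/2}y)$. They leave $S$ unchanged and turn (3.2) into $0\in A(z')+(1+\theta)Sz'$. Here $A$ is $1/\ell$-strongly monotone, and its resolvent costs two calls. With $\gamma:=1/(4L)$ and $S':=(1+\theta)S$, Tseng's method [21] reads

$$\zeta':=(I+\gamma A)^{-1}(\zeta-\gamma S'\zeta),\qquad\zeta^+:=\zeta'-\gamma S'(\zeta'-\zeta).\tag{3.3}$$

Let $\widetilde J_k(z)$ be the result of $\lceil48mL\ell\rceil$ such iterations started at $z$, expressed in the original variables.

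**Algorithm 3.1** (Sweeping PDA).

**Step 0.** Given $N,\Lambda,c$, define the parameters by (3.1). Set $z=0$.

**Step 1.** Repeat $2\Lambda+1$ times: for $k=-m,\dots,m$, set $z\leftarrow\widetilde J_k(z)$.

**Step 2.** With $z=(\tilde x,\tilde y)$, set $x^+:=\mathrm{Prox}_{2^{-m}g}(\tilde x)$.

**Step 3.** Obtain $y^+$ by applying Steps 0–2 to $(f^*,g^*,-K^\top)$ in place of $(g,f,K)$, with the two blocks of $c$ exchanged. Return $(x^+,y^+)$.

Each sweep passes through the correct stepsize ratio for the current scale. We show that the steps before this ratio control the distance to a solution, and that the steps after it control the residual. At the end of a sweep, the primal constraint violation is exponentially small. The perturbation $T_\theta$ provides a margin that absorbs this violation.

### 3.2 Convergence results

The first lemma is the main step. It holds for every maximal monotone operator.

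**Lemma 3.2.** *Let $T$ be maximal monotone with zero $\bar z$, and let $(X,Y)$ be $t$-admissible. Suppose that $2^{-m}\le X/Y\le2^m$ and $\ell\ge30\sqrt m\,XY/t$. Apply an exact sweep for $T$ to a point with $\|x-\bar x\|\le2X$ and $\|y-\bar y\|\le2Y$. Then its output $z'$ admits $(u,v)\in T(z')$ with*

$$\|u\|\le\frac t{2X},\qquad\|v\|\le\min\Big\{\frac t{2Y},\ \frac{5Y}{2^m\ell}\Big\}.$$

*Proof.* Translate $\bar z$ to $0$, and measure $x,y,u,v$ in units of $X,Y,t/X,t/Y$, respectively. Put

$$\nu:=\frac{XY}{t\ell}\le\frac1{30\sqrt m},\qquad\rho_k:=2^kX/Y.$$

In these units, $(1,1)$ is $1$-admissible, and step $k$ of the sweep is

$$b_{k+1}=(u_{k+1},v_{k+1}):=\big(\nu\rho_k(x_k-x_{k+1}),\ (\nu/\rho_k)(y_k-y_{k+1})\big)\in T(z_{k+1}).$$

Let $k_*$ be the last index in $[-m,m]$ with $\rho_k\le1$. Then $\rho_{k_*}>1/2$.

*Steps up to $k_*$.* Define

$$E_k:=\rho_k^2\|x_k\|^2+\|y_k\|^2,\qquad E_k':=\rho_k^2\|x_{k+1}\|^2+\|y_{k+1}\|^2,$$

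and $\delta_k:=\rho_k^2\|x_{k+1}-x_k\|^2+\|y_{k+1}-y_k\|^2$. By monotonicity,

$$0\le\langle b_{k+1},z_{k+1}\rangle=\frac{\nu}{2\rho_k}(E_k-E_k'-\delta_k).\tag{3.4}$$

For $\rho_k\le1$, Young's inequality gives $\|u_{k+1}\|+\|v_{k+1}\|\le(\nu/\rho_k)(1+\delta_k/2)$. Inserting this and (3.4) into (2.1), we obtain

$$\rho_k\|x_{k+1}\|\le\nu(E_k/2+1)+2\rho_k.$$

Thus, if $k<k_*$ and $E_k\le18$, then

$$E_{k+1}=E_k'+3\rho_k^2\|x_{k+1}\|^2\le E_k+600\nu^2+24\rho_k^2.$$

Now $E_{-m}\le8$, $\sum_{k<k_*}\rho_k^2\le1/3$ and $1200m\nu^2\le2$. By induction $E_{k_*}\le18$, and so $\delta_{k_*}\le18$.

*Steps after $k_*$.* We claim that, for $k_*\le k\le m$,

$$\|u_{k+1}\|^2\le\big(25+100(k-k_*)\big)\nu^2,\qquad\|v_{k+1}\|\le5\nu/\rho_k.\tag{3.5}$$

These bounds imply $\|u_{k+1}\|\le15\sqrt m\,\nu\le1/2$ and $\|v_{k+1}\|\le10\nu\le1/2$. They hold for $k=k_*$ because $\delta_{k_*}\le18$.

Let $k>k_*$, and assume (3.5) for $k-1$. The inequality $\langle b_{k+1}-b_k,z_{k+1}-z_k\rangle\ge0$ and the Cauchy–Schwarz inequality give the classical monotonicity of proximal residuals [5]:

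$$\|u_{k+1}\|^2+\rho_k^2\|v_{k+1}\|^2\le\|u_k\|^2+\rho_k^2\|v_k\|^2\le\|u_k\|^2+100\nu^2.$$

This proves the first bound in (3.5). Since $\rho_k>1$, it also gives $\|v_{k+1}\|\le1/2$. Admissibility now applies to both $z_k$ and $z_{k+1}$. Hence $\|y_k-y_{k+1}\|\le2$, which proves the second bound.

Take $k=m$ and return to the original units. □

**Lemma 3.3.** *Let $(X,Y)$ be $t$-admissible for $(T,\bar z)$, and suppose that $\theta LXY/t\le1/4$ and $\theta|S\bar z+c|_*\le1/4$. Then $T_\theta$ has a zero. Every zero $\hat z$ satisfies $|\hat z-\bar z|\le5$, and $(16X,16Y)$ is $4t$-admissible for $(T_\theta,\hat z)$. More precisely,*

$$(u,v)\in T_\theta(z),\quad\|u\|\le\frac t{4X},\quad\|v\|\le\frac t{4Y}\quad\Longrightarrow\quad|z-\bar z|\le11.\tag{3.6}$$

*Proof.* For $b\in T_\theta(z)$, apply (2.1) to $b-\theta S(z-\bar z)-\theta(S\bar z+c)\in T(z)$. Use the skew-symmetry of $S$ and the bounds $|Sz'|_*\le(LXY/t)|z'|$ and $|\langle b',z'\rangle|\le t|b'|_*|z'|$. This yields

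$$\tfrac12|z-\bar z|\le\langle b,z-\bar z\rangle/t+|b|_*+\tfrac94.$$

Both (3.6) and the bound on zeros follow, and together they give the admissibility claim. The same inequality shows that $(I+nT_\theta)^{-1}\bar z$ stays bounded as $n\to\infty$. Any cluster point is a zero, since the graph of $T_\theta$ is closed. □

**Lemma 3.4.** *Let $\hat z$ be a zero of $T_\theta$. The outputs of the exact and the computed sweep, started at the same point $z$, differ by at most $2^{-2m}\|z-\hat z\|$.*

*Proof.* In (3.3), we have $(\zeta-\zeta^+)/\gamma\in(A+S')\zeta'$ and $\|\zeta^+-\zeta'\|\le\frac12\|\zeta-\zeta'\|$. Let $\zeta^*$ be the zero of $A+S'$. Strong monotonicity gives

$$\|\zeta^+-\zeta^*\|^2\le\|\zeta-\zeta^*\|^2-\tfrac34\|\zeta-\zeta'\|^2-\tfrac1{2L\ell}\|\zeta'-\zeta^*\|^2\le\big(1-\tfrac1{4L\ell}\big)\|\zeta-\zeta^*\|^2.$$

Put $\omega:=2^{-6m}$ and $\|z\|_{(k)}^2:=2^k\|x\|^2+2^{-k}\|y\|^2$. The map $J_k$ is firmly nonexpansive in this norm and fixes $\hat z$. Hence, for every $z'$,

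$$\|\widetilde J_k(z')-J_k(z')\|_{(k)}\le\omega\|z'-J_k(z')\|_{(k)}\le\omega\|z'-\hat z\|_{(k)}.$$

Before step $k$, let $d_k$ and $e_k$ be the distances in $\|\cdot\|_{(k)}$ from the computed point to $\hat z$ and to the exact point, respectively. Since $\|\cdot\|_{(k+1)}\le\sqrt2\|\cdot\|_{(k)}$, we have $d_{k+1}\le2d_k$ and $e_{k+1}\le2(e_k+\omega d_k)$. Thus $e_{m+1}\le(2m+1)2^{2m+1}\omega d_{-m}$. Converting both sides to the Euclidean norm costs a factor of at most $2^{m+1}$, which proves the claim. □

We can now state the main result.

**Theorem 3.5.** *Suppose that (1.1) has a profile on $[\varepsilon,t_0]$ of size $\Lambda$ with condition number $\kappa\le N$, and that $c$ is an anchor of size $\Lambda$. Then Algorithm 3.1 makes $\mathcal O(N\Lambda^{7/2})$ calls, and*

$$\mathcal P(x^+)-\mathcal D(y^+)\le\varepsilon.$$

*Proof.* There are $\mathcal O(\Lambda m)$ evaluations of the maps $\widetilde J_k$, each costing $\mathcal O(mL\ell)$ calls. This gives the count. By symmetry, it remains to prove $\mathcal P(x^+)-\inf\mathcal P\le\varepsilon/2$. Put $B:=2^\Lambda\ge1024$, so that $\theta=B^{-10}$ and $2^{-m}=B^{-20}$.

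*Descent through the scales.* At every level of the profile, $LXY/t\le B^4$ and $|S\bar z+c|_*\le4B^4$. Thus Lemma 3.3 applies. Fix a zero $\hat z$ of $T_\theta$. Since $30\cdot64\le2000$, Lemma 3.2 applies to $(T_\theta,\hat z)$ with the parameters $(4t,16X(t),16Y(t))$.

Let $t_j:=\max\{2^{-j}t_0,\varepsilon\}$. We claim that after $j$ computed sweeps

$$\|x-\hat x\|\le32X(t_j),\qquad\|y-\hat y\|\le32Y(t_j).\tag{3.7}$$

This holds for $j=0$. Suppose it holds for $j$. Since $t_{j+1}\ge t_j/2$ and the profile is nondecreasing, the residual bounds of Lemma 3.2 at level $t_j$ meet the admissibility condition at level $t_{j+1}$. So the next exact sweep satisfies (3.7) for $j+1$ with $16$ in place of $32$. By Lemma 3.4, the computed sweep differs from it by at most $64B\cdot2^{-2m}\le B^{-20}$. This proves the claim.

*The last sweep.* We have $t_{2\Lambda}=\varepsilon$. Write $X=X(\varepsilon)$ and $Y=Y(\varepsilon)$, and let $z=(x,y)$ be the exact output of the last sweep. Then $\|\tilde x-x\|\le B^{-20}$, and some $(u,v)\in T_\theta(z)$ satisfies

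$$\|u\|\le\varepsilon/(8X),\qquad\|v\|\le\min\{\varepsilon/(8Y),B^{-18}\}.$$

By (3.6), $\|Sz+c\|\le B^3$. Hence $(u_0,v_0):=(u,v)-\theta(Sz+c)\in T(z)$ satisfies $\|u_0\|\le\varepsilon/(4X)$ and $\|v_0\|\le2B^{-7}\le\varepsilon/Y$. Admissibility gives $\|x-\bar x\|\le X$ and $\|y\|\le2B$.

Set $a:=u_0-K^\top y\in\partial g(x)$ and $w:=Kx+v_0$, so that $y\in\partial f(w)$. The subgradient inequalities give

$$g(x)+f(w)-\inf\mathcal P\le\langle u_0,x-\bar x\rangle+\langle y,v_0\rangle\le\varepsilon/4+4B^{-6}.\tag{3.8}$$

*Exact feasibility.* We have $x=\mathrm{Prox}_{2^{-m}g}(x+2^{-m}a)$ and $\|a\|\le3B^2$. Nonexpansiveness and the definition of $x^+$ imply

$$\|x^+-x\|\le B^{-17},\qquad g(x^+)\le g(x)+B^{-20}.\tag{3.9}$$

Write $c=(c_1,c_2)$. Since $w=(1+\theta)Kx+v-\theta c_2$,

$$Kx^+=\frac{w+\theta(c_2+e)}{1+\theta},\qquad e:=\frac{(1+\theta)K(x^+-x)-v}{\theta},\qquad\|e\|\le B^{-1}.$$

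The function $h$ is the sum of two nonnegative functions of its separate blocks. The second is $h_2:=f+f^*(\bar y)-\langle\bar y,\cdot\rangle$. Thus $h_2(c_2+e)\le B$, and convexity gives $h_2(Kx^+)\le h_2(w)+\theta B$. Since $\|Kx^+-w\|\le3B^{-7}$, we conclude that $f(Kx^+)\le f(w)+4B^{-6}$. Together with (3.8) and (3.9), this gives

$$\mathcal P(x^+)-\inf\mathcal P\le\varepsilon/4+9B^{-6}\le\varepsilon/2.\qquad□$$

The algorithm does not depend on the profile or on $\varepsilon$. One run therefore satisfies the conclusion for all profiles allowed by $N$ and $\Lambda$.

## 4 A randomized initialization and its analysis

### 4.1 The random chord algorithm

We now compute an anchor from proximal steps. The algorithm repeatedly fits a chord $[u-v,u+v]$, with a nearly prescribed random direction, into $\mathrm{dom}(\Psi^*)$ and moves to its midpoint.

Two classical facts motivate this. Segments in the boundary of a convex body have directions in a null set [10], and a Lipschitz map is nearly affine at most scales [9]. The quantitative statement that we need is proved below. Write $\|(u,v)\|_\lambda^2:=\lambda\|u\|^2+\|v\|^2$ for $u,v\in\mathbb R^d$.

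**Algorithm 4.1** (Random chords).

**Step 0.** Given $N\ge1$ and an integer $\Lambda\ge10$, set $\vartheta=2^{-17}$, $n_1=\lceil\log_4(40N^2)\rceil$, $n=9\Lambda n_1$, $\omega=\vartheta/(2n)$, $w_0=0$ and $k=0$.

**Step 1.** Write $k=in_1+j$ with $0\le j<n_1$, and set

$$\lambda_k=4^{j-n_1},\qquad s_k=2^{-6\Lambda}\vartheta^k,\qquad\tau_k=4^{-i}s_k^2.$$

Draw an independent standard Gaussian vector $\xi_k$, and put $o_k=(w_k,s_k\xi_k/2)$.

**Step 2.** Let $\pi_k$ denote the minimizer of

$$\tfrac12\big(\Psi^*(u+v)+\Psi^*(u-v)\big)+\tfrac2{\tau_k}\|(u,v)-o_k\|_{\lambda_k}^2.\tag{4.1}$$

Compute $\tilde\pi_k$ with $\|\tilde\pi_k-\pi_k\|_{\lambda_k}\le\omega\|o_k-\pi_k\|_{\lambda_k}$. Let $w_{k+1}$ be its first block.

**Step 3.** Increase $k$ by one. If $k=n$, return $w_n$. Otherwise go to Step 1.

Step 2 can be implemented by FISTA. If the smooth part has a $\beta$-Lipschitz gradient, its objective error after $M$ iterations is at most $2\beta/(M+1)^2$ times the squared initial distance to the minimizer [4, Theorem 4.4]. The quadratic in (4.1) has condition number $1/\lambda_k$, so $\lceil4/\sqrt{\lambda_k}\rceil$ iterations halve that distance. Starting at $o_k$, it suffices to make $\lceil\log_2(1/(\omega\sqrt{\lambda_k}))\rceil$ such runs. Each iteration costs $\mathcal O(1)$ calls, because its proximal step separates in $u+v$ and $u-v$. For $N\le2^\Lambda$, the total cost is $\mathcal O(N\Lambda^2)$.

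### 4.2 Convergence results

Let $H(u,v):=\frac12(h(u+v)+h(u-v))$. This function is nonnegative, convex, and even in $v$. With $\xi$ standard Gaussian, define

$$V(w;\lambda,\tau,s):=\mathbb E\min_{u,v}\Big\{H(u,v)+\tfrac1\tau\|(u,v)-(w,s\xi)\|_\lambda^2\Big\}.$$

By Minkowski's inequality, $\sqrt V$ is $\sqrt{\lambda/\tau}$-Lipschitz in $w$. The next lemma shows that one exact step allows $\lambda$ to be quadrupled without increasing the mean of $V$.

**Lemma 4.2.** *Let $(u(a),v(a))$ minimize $H+\frac2\tau\|\cdot-(w,a)\|_\lambda^2$, and let $a=s\xi/2$. With $V:=V(w;\lambda,\tau,s)$, we have*

$$\mathbb E\,V\big(u(a);4\lambda,\vartheta^2\tau,\vartheta s\big)\le V,\qquad\mathbb E\|(u(a),v(a))-(w,a)\|_\lambda^2\le\tau V.$$

*Proof.* Let $(u',v')$ be the minimizer in the definition of $V$. The second inequality follows by comparing $(u(a),v(a))$ with $(u',v'/2)$, since $H(u',v'/2)\le H(u',v')$.

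Put $e(a):=a-v(a)$. The optimality condition is $\frac4\tau(\lambda(w-u),e)\in\partial H(u,v)$. Apply the subgradient inequality at $(u',v')$ and complete two squares. This gives

$$\tau H(u',v')+\lambda\|u'-w\|^2+\|v'-2a\|^2\ge\tau H(u,v)+4\langle e,a\rangle.$$

Consequently,

$$\mathbb EH(u(a),v(a))+\tfrac4\tau\mathbb E\langle e(a),a\rangle\le V.\tag{4.2}$$

Monotonicity of $\partial H$ gives, for all $a,a'$,

$$\lambda\|u(a)-u(a')\|^2+\|e(a)-e(a')\|^2\le\langle e(a)-e(a'),a-a'\rangle.\tag{4.3}$$

In particular, $u$ and $e$ are Lipschitz. Let $U_k$ and $E_k$ be the squared $L^2$ norms of their Hermite components of degree $k$. For jointly Gaussian copies $a,a'$ with correlation $\rho$, Mehler's formula states that $\mathbb E\langle u(a),u(a')\rangle=\sum_k\rho^kU_k$, and likewise for $e$. Take expectations in (4.3), divide by $2(1-\rho)$ and let $\rho\uparrow1$. We obtain

$$\sum_kk(\lambda U_k+E_k)\le\mathbb E\langle e(a),a\rangle.\tag{4.4}$$

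Let $b$ be an independent copy of $a$. For $t\in\{2^{-1},\dots,2^{-16}\}$, put $a_\pm:=\sqrt{1-t^2}\,a\pm tb$ and

$$\hat u:=\tfrac12\big(u(a_+)+u(a_-)\big),\qquad\hat v:=\tfrac12\big(v(a_+)-v(a_-)\big).$$

Both $a_\pm$ have the law of $a$, and their correlation is $1-2t^2$. Hence

$$\mathbb E\|\hat v-tb\|^2=\tfrac12\sum_k\big(1-(1-2t^2)^k\big)E_k\le t^2\sum_kkE_k.$$

Similarly, $\mathbb E\|\hat u-u(a)\|^2=\sum_kM_k(t)U_k$, where

$$M_k(t):=\tfrac32+\tfrac12(1-2t^2)^k-2\eta,\qquad\eta:=(1-t^2)^{k/2}.$$

Since $(1-2t^2)^k\le\eta^4$ and $1-\eta\le kt^2/\sqrt3$, we have

$$M_k(t)\le\tfrac12(1-\eta)^2(\eta^2+2\eta+3)\le k^2t^4.$$

Also $M_k(t)\le2$. Summing two geometric series gives, for $k\ge1$,

$$\sum_tM_k(t)/t^2\le k\sum_t\min\{kt^2,\,2/(kt^2)\}\le4k.\tag{4.5}$$

Note that $M_0(t)=0$.

Now set $\mu:=2\vartheta/t\le1$. The vector $\mu tb$ has the law of $\vartheta s\xi$ and is independent of $a$. Use it as the Gaussian vector in the definition of $V(u(a);4\lambda,\vartheta^2\tau,\vartheta s)$, with the candidate

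$$(1-\mu)(u(a),0)+\mu(\hat u,\hat v).$$

By convexity and evenness, the mean of $H$ at this candidate is at most $\mathbb EH(u(a),v(a))$. Therefore

$$\mathbb E\,V\big(u(a);4\lambda,\vartheta^2\tau,\vartheta s\big)\le\mathbb EH(u(a),v(a))+\frac4\tau\sum_k\Big(\frac{4\lambda M_k(t)}{t^2}U_k+kE_k\Big).$$

Average over the sixteen values of $t$, and apply (4.5), (4.4) and (4.2). □

Once $\lambda$ has reached $1$, it can be traded for a smaller $\tau$.

**Lemma 4.3.** *Suppose that $h\le B$ on $\mathbb B(c^\circ,r)$, $\|w-c^\circ\|\le2Nr$ and $\lambda\le1/(40N^2)$. Then*

$$V(w;\lambda,\tau/4,s)\le V(w;1,\tau,s)+B+24d^2s^4/(r^2\tau).$$

*Proof.* Let $a=s\xi$, and let $(u,v)$ be the minimizer for $V(w;1,\tau,s)$. Put $e:=a-v$, $Q:=\|u-w\|^2+\|e\|^2$ and $t:=\|e\|/(r+\|e\|)$. Consider

$$(u',v'):=(1-t)(u,v)+t\big(c^\circ,re/\|e\|\big),$$

where the last term is omitted if $e=0$. Then $H(u',v')\le H(u,v)+B$ and $v'=(1-t)a$. Moreover,

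$$4\lambda\|u'-w\|^2\le4\lambda\big(\|u-w\|+2N\|e\|\big)^2\le20\lambda N^2Q\le Q/2,$$

$$4\|v'-a\|^2\le4\|e\|\|a\|^2/r\le Q/2+8\|a\|^4/r^2.$$

Take expectations and use $\mathbb E\|\xi\|^4\le3d^2$. □

**Lemma 4.4.** *If $M>0$, $V(w;1,\tau,s)\le M$ and $s^2\ge32M\tau$, then $h\le8M$ on $\mathbb B(w,s/2)$.*

*Proof.* For $\lambda=1$, the minimization separates in $u\pm v$. Thus

$$V(w;1,\tau,s)=\mathbb E\min_b\{h(b)+\|b-w-s\xi\|^2/\tau\}.$$

By Markov's inequality, with probability at least $7/8$ the point $w+s\xi$ lies within $s/2$ of the closed convex set $\{h\le8M\}$. Suppose this set misses a point of $\mathbb B(w,s/2)$. Separation then gives a unit vector $e$ with $\mathbb P(\langle e,\xi\rangle<1)\ge7/8$. But this probability is less than $0.85$. □

**Theorem 4.5.** *Put $B:=2^\Lambda$. Suppose that $N,d\le B$, that $\|\bar z\|\le2B$, and that $h\le B$ on a ball $\mathbb B(c^\circ,r)$ with $B^{-1}\le r\le B$ and $\|c^\circ\|\le Nr$. Then, with probability at least $1-2^{-\Lambda}$, Algorithm 4.1 returns an anchor of size $307\Lambda^2$.*

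*Proof.* We have $n\le18\Lambda^2\le B^2$ and $\lambda_k^{-1/2}\le13N\le B^2$. Let $\pi_k^h$ be the minimizer of (4.1) with $h$ in place of $\Psi^*$. Replacing one function by the other amounts to shifting $w_k$ by a vector of norm $\tau_k\|\bar z\|/(4\lambda_k)$. Nonexpansiveness therefore gives

$$\|\tilde\pi_k-\pi_k^h\|_{\lambda_k}\le\omega\|o_k-\pi_k^h\|_{\lambda_k}+\tau_kB/\sqrt{\lambda_k}.\tag{4.6}$$

*Boundedness.* Let $G_k$ be the event that $\|\xi_j\|\le2^{j+1}B$ for all $j<k$. Markov's inequality gives $\mathbb P(G_n)\ge1-1/(3B)$. Compare $\pi_k^h$ with $(c^\circ,0)$ and use strong convexity. This shows that

$$\|\pi_k^h-(c^\circ,0)\|_{\lambda_k}^2+\|\pi_k^h-o_k\|_{\lambda_k}^2\le\lambda_k\|w_k-c^\circ\|^2+s_k^2\|\xi_k\|^2/4+\tau_kB/2.$$

Together with (4.6), it implies on $G_{k+1}$ that

$$\|w_{k+1}-c^\circ\|\le(1+\omega)\big(\|w_k-c^\circ\|+3B^32^ks_k\big).$$

We have $\sum_k3B^32^ks_k\le4B^{-3}\le r/2$ and $(1+\omega)^n\le4/3$. Hence $\|w_k-c^\circ\|\le2Nr$ on $G_k$.

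*The potential.* Put $s_n:=s_0\vartheta^n$, $\lambda_n:=1$ and $\tau_n:=4^{1-9\Lambda}s_n^2$. Define

$$W_k:=\big(\mathbb E[V(w_k;\lambda_k,\tau_k,s_k)\,1_{G_k}]\big)^{1/2}.$$

The candidate $(c^\circ,0)$ shows that $W_0\le B^7$.

To pass from $k$ to $k+1$, first apply Lemma 4.2 conditionally on the past. Then account for the error (4.6) by the Lipschitz property of $\sqrt V$. Finally, if $n_1$ divides $k+1$ and $k+1<n$, apply Lemma 4.3 on $G_{k+1}$, noting that $s^4/\tau\le s_0^2$ there. This gives

$$W_{k+1}\le\Big(1+\frac{2\omega}\vartheta\Big)W_k+\frac{2B^3s_0}{\vartheta}+\sqrt{B+24B^4s_0^2}\le\Big(1+\frac1n\Big)W_k+B.$$

Thus $W_n\le3B^7$. With probability at least $1-1/(3B)-9/B^2\ge1-1/B$, the event $G_n$ holds and $V(w_n;1,\tau_n,s_n)\le B^{16}$.

Since $s_n^2/\tau_n=B^{18}/4$, Lemma 4.4 then gives $h\le8B^{16}$ on $\mathbb B(w_n,s_n/2)$. Moreover, $s_n/2\ge2^{-307\Lambda^2}$ and $\|w_n\|\le3B^2$. □

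**Corollary 4.6.** *Let Assumptions 1.1 and 2.1 hold, let $0<\varepsilon\le\Delta$, and take any profile from Proposition 2.5. Let $N\ge\max\{1,\kappa\}$. Let $\Lambda\ge10$ be an integer such that the profile has size $\Lambda$ and*

$$\max\{N,\ d,\ r,\ 1/r,\ \Delta+rR\}\le2^\Lambda.$$

*Run Algorithm 4.1, and then Algorithm 3.1 with $c=w_n$ and with $307\Lambda^2$ in place of $\Lambda$. This makes $\mathcal O(N\Lambda^7)$ calls, and $\mathcal P(x^+)-\mathcal D(y^+)\le\varepsilon$ with probability at least $1-2^{-\Lambda}$.*

*Proof.* Take $c^\circ=-Sz^\circ$. Since $N\ge\kappa_0\ge8LR/r$, we have $\|c^\circ\|\le Nr$. Apply Lemma 2.4 and Theorems 4.5 and 3.5. □

## 5 Lower bounds

In this section, an algorithm may do arbitrary computations between its calls and may return any point.

### 5.1 Dependence on the condition number

The following proof adapts the random chain construction of Woodworth and Srebro [22].

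**Theorem 5.1.** *Let $X(\cdot),Y(\cdot)$ be positive and nondecreasing on $[\varepsilon,t_0]$. Suppose that*

$$2M+1\le\frac{LX(\varepsilon)Y(\varepsilon)}{16\varepsilon},\qquad p=q\ge(8M+4)^5.$$

*For every randomized algorithm making at most $M$ calls, there is a problem with this profile on which the true gap exceeds $\varepsilon$ with probability greater than $1/2$. If the profile has size $\Lambda$, the origin is an anchor of size $3\Lambda$ for that problem.*

*Proof.* Put $n=2M+1$, $a=n^{-1/2}$ and $\eta=a/(8n)$. Let $e_1,\dots,e_n$ be a uniformly random orthonormal family. Write $x^j:=\langle e_j,x\rangle$ and $x^0:=a$. Let $C_1$ and $C_2$ be the subsets of the unit ball defined by the constraints $x^j\ge x^{j-1}-2\eta$, $1\le j\le n$, for odd and even $j$, respectively. Both contain $a\sum_je_j$. With $X=X(\varepsilon)$ and $Y=Y(\varepsilon)$, define

$$K=LI,\qquad g=\iota_{(X/2)C_1},\qquad f=\tfrac Y2\,\mathrm{dist}\big(\cdot,\tfrac{LX}2C_2\big).$$

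Then $\inf\mathcal P=0$, and we may take $\bar y=0$. The domain of $T$ lies in $\mathbb B(0,X/2)\times\mathbb B(0,Y/2)$, so the given functions form a profile. The bound $h(b,w)\le X\|b\|+Y\|w\|/2+LXY/4$ gives the anchor, and Assumption 2.1 holds because $\Psi^*$ is finite. Each proximal call can be answered with one projection onto $C_1$ or $C_2$.

Consider a modified run, in which the $k$th projection uses only the ball and the constraints with $j\le n_k$. Here $n_k\in\{2k-1,2k\}$ has the parity of the queried set. Its answer $b_k$ has norm at most $1$ and is determined by the random seed and $e_1,\dots,e_{n_k}$. The scaled output $x':=2x/X$ is determined by the seed and $e_1,\dots,e_{n-1}$.

Expose the vectors $e_j$ successively. By Chebyshev's inequality and a union bound, the following holds except with probability at most $n^2/((q-n)\eta^2)<1/2$: we have $|b_k^j|\le\eta$ for all $k$ and all $j>n_k$, and either $\|x'\|>1$ or $|x'^n|\le\eta$. On this event, every $b_k$ satisfies the omitted constraints, so the modified run is the true run.

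If $x'\in C_1$ and $\mathrm{dist}(x',C_2)\le1/(4n)$, summing the constraints gives

$$x'^n\ge a-2n\eta-\sqrt n/(4n)=a/2>\eta.$$

Thus $\mathcal P(x)>LXY/(16n)\ge\varepsilon$ on the event above. Since $\mathcal D\le0$, the gap exceeds $\varepsilon$. Averaging over the family yields a fixed problem with the stated property. □

Theorem 3.5 is therefore optimal up to its logarithmic factor, in high dimension, whenever $X(t)Y(t)/t$ is largest at $t=\varepsilon$.

### 5.2 Necessity of randomization

The last proof uses a resisting oracle, in the tradition of [13].

**Theorem 5.2.** *Let $p=q\ge2$ and $K=I$. Consider a deterministic algorithm that accesses $f$ and $g$ only through at most $q-2$ proximal calls and is not given an anchor. There is a problem satisfying Assumption 2.1 with $r=1$, $\Delta=8$ and $\|z^\circ\|=2$ on which its output has $\mathcal P(x)=+\infty$.*

*Proof.* Start with $f=g=\frac12\|\cdot\|^2$. We will add smooth compactly supported perturbations, keeping the supremum norms of each total perturbation and of its Hessian strictly below $1/4$. The functions thus remain convex. Let $Z_f$ and $Z_g$ be the sets of answers given so far for $f$ and $g$. We keep them disjoint, with a linearly independent union.

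Suppose the algorithm requests $b=\mathrm{Prox}_{\tau f}(v)$. If $b\in Z_f$, return it. Otherwise, choose a smooth compactly supported function $\chi$ equal to $1$ near $b$ and to $0$ near $Z_f$. Choose $b'\notin\mathrm{span}(Z_f\cup Z_g)$ close to $b$, and replace $f$ by

$$f+\chi\,\langle s,\cdot\rangle,\qquad s:=(v-b')/\tau-\nabla f(b').$$

Since $s\to0$ as $b'\to b$, the strict bounds can be preserved. The proximal point is now $b'$, which we return. Earlier answers remain correct because the gradient is unchanged on $Z_f$. Calls for $g$ are treated in the same way.

Let $x$ be the output. There is a unit vector $e$ orthogonal to the at most $q-1$ vectors in $Z_f\cup Z_g\cup\{x\}$. Add to $f$ and $g$ the indicator functions of

$$\mathrm{conv}\big(Z_f\cup\mathbb B(2e,1)\big)\quad\text{and}\quad\mathrm{conv}\big(Z_g\cup\mathbb B(2e,1)\big),$$

respectively. No answer changes. These sets meet $e^\perp$ in $\mathrm{conv}(Z_f)$ and $\mathrm{conv}(Z_g)$, which are disjoint by linear independence. Since $x\in e^\perp$, we have $\mathcal P(x)=+\infty$.

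Finally, take $z^\circ=(2e,0)$. For $\|e_1\|,\|e_2\|\le1$,

$$g(2e)+f^*(0)+g^*(e_1)+f(2e+e_2)\le\tfrac94+\tfrac14+\tfrac34+\tfrac{19}4=8.\qquad□$$

On the same class, Corollary 4.6 reaches any accuracy $\varepsilon\le1$ with probability above $0.99$ in $\mathcal O(\varepsilon^{-1}\log^7(q/\varepsilon))$ calls.

## 6 Conclusions

Under the primal and dual Slater conditions, full-splitting algorithms can reduce the true duality gap at the rates known for Lipschitz problems, up to logarithmic factors. A fixed sweep of the stepsize ratio adapts to every sensitivity profile. When only proximal oracles are available and no anchor is supplied, randomization lowers the dependence on the dimension from at least linear to polylogarithmic.

The results are theoretical. The constants and logarithmic exponents are large, and we have not tested the algorithms numerically. We leave open whether the logarithms can be removed, and whether $\kappa$ is also a lower bound when the worst conditioned scale is not the finest one.

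## References

[1] D. Applegate, M. Díaz, O. Hinder, H. Lu, M. Lubin, B. O'Donoghue and W. Schudy, Practical large-scale linear programming using primal-dual hybrid gradient, *Adv. Neural Inf. Process. Syst.* 34, 2021.

[2] D. Applegate, O. Hinder, H. Lu and M. Lubin, Faster first-order primal-dual methods for linear programming using restarts and sharpness, *Math. Program.* 201 (2023) 133–184.

[3] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, second edition, Springer, 2017.

[4] A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.* 2 (2009) 183–202.

[5] H. Brézis and P.-L. Lions, Produits infinis de résolvantes, *Israel J. Math.* 29 (1978) 329–345.

[6] A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vis.* 40 (2011) 120–145.

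[7] X. Chang and J. Yang, A golden ratio primal-dual algorithm for structured convex optimization, *J. Sci. Comput.* 87 (2021), Paper No. 47.

[8] X. Chang and J. Yang, New convergence results of the golden ratio primal-dual algorithm, *Pac. J. Optim.* 19 (2023) 21–43.

[9] J.R. Dorronsoro, A characterization of potential spaces, *Proc. Amer. Math. Soc.* 95 (1985) 21–31.

[10] G. Ewald, D.G. Larman and C.A. Rogers, The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space, *Mathematika* 17 (1970) 1–20.

[11] O. Fercoq, Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient, *Open J. Math. Optim.* 4 (2023).

[12] V.I. Kolobov, S. Reich and R. Zalas, Finitely convergent deterministic and stochastic iterative methods for solving convex feasibility problems, *arXiv:1905.05660*.

[13] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

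[14] Y. Nesterov, Smooth minimization of non-smooth functions, *Math. Program.* 103 (2005) 127–152.

[15] S.M. Robinson, Some continuity properties of polyhedral multifunctions, *Math. Program. Stud.* 14 (1981) 206–214.

[16] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[17] R.T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.* 14 (1976) 877–898.

[18] V. Roulet and A. d'Aspremont, Sharpness, restart, and acceleration, *SIAM J. Optim.* 30 (2020) 262–289.

[19] T. Samakhoana and B. Grimmer, Scalable projection-free optimization methods via multiradial duality theory, *arXiv:2403.13688*.

[20] Q. Tran-Dinh and Y. Zhu, Non-stationary first-order primal-dual algorithms with faster convergence rates, *SIAM J. Optim.* 30 (2020) 2866–2896.

[21] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.* 38 (2000) 431–446.

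[22] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, *Adv. Neural Inf. Process. Syst.* 29, 2016.

[23] Z. Xiong and R.M. Freund, Level-set geometry and the theoretical performance of PDHG for conic linear optimization, *arXiv:2609.19097*.
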